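# A Square-Root Threshold for Wait-free Queues with Fast Enqueues

Claude

*Autonomous unpublished manuscript*

## Abstract

Naderibeni and Ruppert gave a wait-free queue for $p$ processes with $O(\log p)$-step enqueues and polylogarithmic dequeues. We determine how slow dequeues must become before enqueues can be made faster. Fix any $\varepsilon>0$. In every deterministic linearizable queue built from reads, writes and CAS, if dequeues take $O(p^{1/2-\varepsilon})$ steps in the worst case, then enqueues take $\Omega(\log p)$ steps in the worst case. Conversely, single-word CAS suffices for a wait-free queue with $O(1)$ steps per enqueue and $O(p^{1/2+\varepsilon})$ steps per dequeue. A variant keeps the constant-time enqueues and has $O(p^{\varepsilon})$ amortized steps per dequeue. Both implementations are deterministic. They use unbounded memory and a fixed table whose existence we prove by the probabilistic method.

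## 1 Introduction

Shared queues are often used to hand work from processes that must not be delayed, such as event handlers, to processes that have more time. In such applications, the cost of an enqueue matters more than the cost of a dequeue. We study the two costs separately for *linearizable* queues [12] built from reads, writes and compare-and-swap (CAS). Our main concern is the worst-case number of steps that an operation takes, so the queues are *wait-free*.

Naderibeni and Ruppert [20] gave the first such queue with polylogarithmic step complexity. With $p$ processes and $q$ elements in the queue, their enqueues take $O(\log p)$ steps and their dequeues take $O(\log^2 p+\log q)$ steps. Jayanti's $\Omega(\log p)$ lower bound [13] may appear to show that the enqueues are optimal. However, that bound concerns dequeues, whose responses reveal how many other processes have taken steps. An enqueue returns nothing, and it never needs to learn its position in the queue.

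We show that the logarithmic enqueues of [20] are nevertheless optimal, even if dequeues are allowed to be exponentially slower than they are there. If a deterministic queue has worst-case bounds of $E$ steps per enqueue and $D$ steps per dequeue, then
$$D^2\cdot 2^{O(E)}=\Omega(p).$$
This holds for words and memory of any size. We also show that the exponent of $D$ is correct. For each integer $k$ with $1\le k\le\log p$, we give a queue with $O(k)$ steps per enqueue and $O(k\,p^{1/2+1/k}\log^4p)$ steps per dequeue. Thus, if dequeues may take $O(p^{\delta})$ steps, enqueues need $\Omega(\log p)$ steps for every $\delta<1/2$, but only $O(1)$ steps for every $\delta>1/2$.

The threshold is specific to worst-case complexity. A variant of our queue has $O(k)$-step enqueues and $O(k\,p^{1/k}\log^5p)$ *amortized* steps per dequeue. So, when enqueues take $O(\log p/\log\log p)$ steps, dequeues can be polylogarithmic on average in every execution, although some dequeue in some execution must take $p^{1/2-o(1)}$ steps.

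The lower bound rests on a batch of only $D\cdot2^{O(E)}$ enqueues that a dequeuer cannot tell from a batch of $\Omega(p)$ enqueues. Such a batch looks too large for the pending dequeues to have used it up. By supplying one batch after another, an adversary prevents $\Omega(p)$ dequeues from ever finding the queue empty, while giving them very few elements.

For the upper bound, we make the ordering tree of [20] shallow and lazy: an enqueue leaves only a timestamp at each level. The dequeuers jointly simulate a parallel server that extracts about $\sqrt p$ elements at a time. A dequeuer that is left to do much of this work is served early, and we prove that few dequeuers can be in that position together.

Like the basic version of [20], our implementations use infinite arrays. A word holds an element, a pointer, or an integer polynomial in $p$ and the number of operations. We count accesses to shared memory as steps, and logarithms are base 2.

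## 2 Related Work

**Sublinear-Time Queues.** Jayanti and Petrovic [14] obtained $O(\log p)$ steps per operation when there is one dequeuer. Johnen, Khattabi and Milani [16] allowed $n$ dequeuers, with $O(\log p)$-step enqueues and $O(n\log p)$-step dequeues. Naderibeni and Ruppert [20] removed the linear dependence on $n$, and Asbell and Ruppert [5] extended their approach to deques. All of these propagate information up a binary tree, following Afek, Dauber and Touitou [1]. We know of no earlier CAS-based queue for $p$ enqueuers and dequeuers that has both $o(\log p)$-step enqueues and $o(p)$-step dequeues.

**Other Primitives.** Herlihy and Wing's queue [12] uses fetch&increment to enqueue in constant time, but its dequeues scan an array and are not wait-free. Khanchandani and Wattenhofer [19] obtained $O(\sqrt p)$ steps per operation using non-standard primitives. If only historyless objects are available, some dequeue must take $p-1$ steps [22].

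**Lower Bounds.** Jayanti's bound [13] has an amortized version [15], which also concerns dequeues. Attiya and Fouren [6] bound the average cost of all operations when contention is low. The closest result to ours is Hendler and Khait's trade-off for counters [10]: if reading takes $R$ steps, then incrementing takes $\Omega(\log(p/R))$ steps. A queue has no operation that reports its size, and our upper bound shows that the corresponding statement for queues is false. Section 3.1 adapts the round-based scheduling used in [13, 10].

**Timestamps and Helping.** Dodds, Haas and Kirsch [8] used timestamps to avoid ordering concurrent insertions. We take from Wei et al. [21] the idea of installing an object first and letting any process timestamp it afterwards. Round-robin helping is due to Herlihy [11]. Our progress tree is essentially the augmented trie of Fatourou and Ruppert [9].

**Simulating Parallel Programs.** Running batches of operations as a parallel program appears in [2, 3]. Simulating such a program on unreliable processes by repeated *write-all* computations goes back to [17, 18], and our compute and commit layers follow [18]. Deterministic asynchronous write-all algorithms have been built from permutations [4] and from expanding graphs [7]. We need to limit the work of each individual process, so we give a self-contained version.

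## 3 Lower Bound

### 3.1 Dependencies Between Steps

A *step* is one read, write or CAS on one memory cell, together with local computation. We attach an operation's invocation to its first step and its response to its last step, and assume that it has at least one step. The *components* of the system are its processes and cells. A step *touches* two components: the process that takes it and the cell it accesses.

An *update* is a write, or a CAS that changes the value of its cell. Within an execution fragment, a step has up to two *parents*:

- the previous step of the same process, and
- if the step is a read or CAS, the latest earlier update of the same cell.

A set of steps is *closed* if it contains the parents of all its members.

**Lemma 1.** *Let $X$ be a closed set of steps of a fragment that starts in configuration $C$. Performing just the steps of $X$, in their original order, is a legal fragment from $C$. Each step keeps its response and its parents, the same steps are updates, and they store the same values.*

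*Proof.* Use induction on the steps of $X$. All earlier steps of the same process are in $X$ and had the same responses, so the process can issue the same instruction. Suppose it is a read or CAS. If its cell was updated earlier in the original fragment, the latest such update is in $X$ and is still the latest. Otherwise, the cell still has its value from $C$. In both cases the step finds the same value. ∎

We identify a closed set with the fragment that Lemma 1 provides.

A *round* is a sequence of consecutive steps by distinct processes with the following property: if a step has a parent in the sequence, then that parent has no parent in the sequence. By Lemma 1, the part of a round that lies in a closed set is again a round.

Any set of processes can be scheduled to take their next steps as a round. First schedule the reads, along with the CAS steps that would not change the current value of their cell. Then schedule the other CAS steps, and finally the writes. In the second group, the first CAS on each cell succeeds and has no parent in the round. The remaining ones on that cell fail, and it is their only parent in the round.

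**Lemma 2.** *Suppose a fragment contains $r$ rounds, possibly with other steps between them. Starting from a step of these rounds and following parents without leaving the rounds, one can reach at most $3^r-1$ steps, including the starting step.*

*Proof.* Let $a_i$ be the maximum number reachable from a step in the first $i$ rounds, so $a_0=0$. A step has at most one parent in its own round. Together, the two steps have at most three other parents, all before that round. Hence $a_i\le 2+3a_{i-1}$. ∎

### 3.2 A Small Batch That Looks Large

**Lemma 3.** *Let $A$ be a fragment of at most $E$ rounds in which $N$ processes each perform one complete enqueue, and let $Q\ge1$. There is a closed set $\alpha$ of at most $4Q\cdot9^E$ steps of $A$ with the following property. For every set $K$ of at most $Q$ components, there is a closed set $\alpha'$ of steps of $A$ such that*

1. *at least $N/2$ enqueues are completed in $\alpha'$, and*
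2. *each component in $K$ has the same state after $\alpha'$ as after $\alpha$.*

*Proof.* The *cone* of a step is the smallest closed set containing it. The cone of an enqueue is the cone of its last step. By Lemma 2, a cone has fewer than $3^E$ steps.

The *weight* of a component is the number of enqueues whose cones touch it. The weights sum to at most $2N\cdot3^E$. Call a component *heavy* if its weight exceeds $N/(2Q)$, and *light* otherwise. There are at most $4Q\cdot3^E$ heavy components.

Take the last step in $A$ of each heavy process, and the last update in $A$ (if any) of each heavy cell. Let $\alpha$ be the union of their cones. It is closed and has at most $4Q\cdot9^E$ steps.

Given $K$, form $\alpha'$ by adding to $\alpha$ every cone of an enqueue that touches no light component of $K$. At most $Q\cdot N/(2Q)=N/2$ enqueues are excluded, which proves the first property. A light component of $K$ is touched by exactly the same steps in $\alpha$ and $\alpha'$. A heavy component has, after both fragments, the state that it has after $A$. By Lemma 1, the second property follows. ∎

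### 3.3 Keeping the Queue Non-empty

Fix a deterministic linearizable queue that is initially empty. A dequeue on an empty queue returns null. Assume that, in executions with at most $p$ enqueues, each enqueue takes at most $E$ steps and each dequeue takes at most $D$ steps. Let
$$n=\lfloor (p-1)/5\rfloor,\qquad Q=4D\cdot3^{3E+1},\qquad m=4Q\cdot9^E=48D\cdot3^{5E}.$$
Suppose, for a contradiction, that $Dm<n$. In particular, $D+1\le n$.

Choose $4n$ *producers*, $n$ *consumers* and one *observer*. Each consumer will perform a single dequeue. We construct an execution with phases $0,\ldots,D$. All producers are idle at the start of each phase. Phase $i$ has four parts.

- $\alpha_i$: Consider the fragment in which every producer $x$ enqueues the value $\langle i,x\rangle$, scheduled in at most $E$ rounds. Apply Lemma 3 to it, and perform only the resulting set $\alpha$.
- $\beta_i$: Complete the enqueues that were started in $\alpha_i$, in at most $E$ rounds.
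- $y_i$: The observer performs a complete dequeue by itself.
- $\gamma_i$: Every consumer that has not finished takes one step. These steps form one round.

Each phase contains at most $m$ enqueues. Even if we include the hypothetical fragment used to define $\alpha_i$, there are at most $Dm+4n\le p$ enqueues, so the step bounds apply throughout the construction.

**Lemma 4.** *For $0\le i<D$, the dequeue $y_{i+1}$ returns a value $\langle j,x\rangle$ with $j\le i$.*

*Proof.* Consider the fragment $\beta_i\,y_i\,\gamma_i\,\alpha_{i+1}\,\beta_{i+1}\,y_{i+1}$, which starts just after $\alpha_i$. Let $Z$ be its smallest closed set containing all of the observer's steps.

The observer takes at most $2D$ steps in this fragment, and each has at most one parent taken by another process. The other processes' steps lie in at most $3E+1$ rounds. Every such step in $Z$ is reached from one of those parents without leaving the rounds. By Lemma 2, $|Z|\le 2D\cdot3^{3E+1}$. So the set $K$ of components touched by $Z$ has size at most $Q$.

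By Lemma 1, $Z$ can be performed immediately after $\alpha_i$. Let $\alpha'$ be the set that Lemma 3 provides for $K$ in phase $i$. The components of $K$ have the same states after $\alpha'$ as after $\alpha_i$. Hence phases $0,\ldots,i-1$, followed by $\alpha'$ and then $Z$, form a legal execution in which $y_{i+1}$ returns the same response as before.

In this second execution, at least $2n$ enqueues finish before $y_{i+1}$ begins and before any enqueue of a value $\langle i+1,x\rangle$ begins. At most $n+D+1\le2n$ dequeues are invoked, including $y_{i+1}$. In any linearization, $y_{i+1}$ therefore finds the queue non-empty and returns one of the first $2n$ values enqueued. None of these has the form $\langle i+1,x\rangle$. ∎

**Theorem 5.** *Consider a deterministic linearizable queue for $p$ processes that uses reads, writes and CAS. Suppose that, in all executions with at most $p$ enqueues, each enqueue takes at most $E$ steps and each dequeue takes at most $D$ steps. Then*
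$$48\cdot3^{5E}\cdot D^2\ \ge\ \lfloor(p-1)/5\rfloor .$$

*Proof.* Otherwise $Dm<n$, and we can construct the execution above. Fix linearization points for it. By Lemma 4, the value returned by $y_{i+1}$ is enqueued by the end of $\beta_i$. It is not removed until after the end of $\beta_{i+1}$. Applying this for $i=0,\ldots,D-1$ shows that the queue is non-empty at all times from the end of $\beta_0$ to the end of $\beta_D$.

Each consumer starts in $\gamma_0$ and finishes by the end of $\gamma_{D-1}$. So none returns null, and the $n$ consumers return distinct values from phases $0,\ldots,D-1$. There are at most $Dm<n$ such values, a contradiction. ∎

## 4 Queue Implementation

### 4.1 Overview

Fix $1\le k\le\log p$. Let $f=\lceil p^{1/k}\rceil$, and let $S$ be the smallest power of two with $S^2\ge p$. Processes have identifiers $0,\ldots,p-1$.

Enqueues add their elements to a tree of height $k$ and degree at most $f$, taking constant time at each level. Elements are removed only by the *server*, a synchronous parallel program with $S$ processors. It runs in *cycles*. Each cycle hands elements to $O(S)$ waiting dequeues. If no elements remain, a single write tells all the other waiting dequeues to return null.

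No process is dedicated to the server. The dequeuers simulate it. The server visits $S$ processes per cycle in round-robin order, so a dequeue waits for about $S$ cycles. This is affordable when many dequeuers share the simulation, because a cycle then costs each of them only $kf$ times a polylogarithmic number of steps. A dequeuer that works alone pays about $S$ times as much per cycle, and can afford only a constant number of cycles. So a dequeuer that exceeds its budget moves to one of $2S$ *slots*, which the server inspects in every cycle.

Objects described as *records* are immutable, have constant size and are accessed through pointers. Their memory is never reused.

### 4.2 A Lazy Ordering Tree

Each process has its own leaf at depth $k$. Every node $v$ has an integer *len*, initially 0, and an infinite array *stamp*. Initially, *stamp*[0] is 0 and the other entries are null. A leaf also has an array *item*. There is one shared integer *clock*, initially 1. The step that changes *clock* from $t$ to $t+1$ is called *tick $t$*.

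```
Tick()
 1  t := clock;  CAS(clock, t, t+1);  return t

Stamp(v, i)                          // precondition: i ≤ v.len
 2  t := clock;  CAS(v.stamp[i], null, t)
 3  t := v.stamp[i];  CAS(clock, t, t+1);  return t

Peek(v, i)
 4  if i ≤ v.len then return Stamp(v, i) else return ∞

Enqueue(x)
 5  v := this process's leaf;  i := v.len + 1
 6  v.item[i] := x;  v.len := i;  t := Stamp(v, i)
 7  while v ≠ root
 8      v := v.parent;  i := v.len;  s := Stamp(v, i)
 9      if s ≤ t then { CAS(v.len, i, i+1);  s := Stamp(v, i+1) }
10      t := s
```

For $i\ge1$, *block* $(v,i)$ is *created* when $v.\mathit{len}$ becomes $i$. Its stamp is the value eventually stored in $v.\mathit{stamp}[i]$. A leaf block represents one element. The *subblocks* of an internal block $(v,i)$ are the blocks of $v$'s children whose stamps lie in the interval
$$[\,v.\mathit{stamp}[i-1],\ v.\mathit{stamp}[i]\,).$$
We call $(v,i)$ their *superblock*. Unlike the blocks of [20], a block stores neither its size nor the locations of its subblocks.

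We order the blocks at each depth. Root blocks are ordered by index. Other blocks are ordered by superblock, then by node from left to right, and then by index. The order at depth $k$ will be the linearization order of the enqueues. The *arrival time* of a block, or of an element, is the stamp of the root block reached from it by following superblocks.

### 4.3 The Server

The server keeps its state in *server cells*, which only it may change. Each server step has a *width* $W$, a power of two that is at most $p$ and is stored in a designated server cell. In one step, each of $W$ processors reads $O(1)$ server cells, makes $O(1)$ *external calls*, and then writes $O(1)$ server cells. An external call is a read of ordinary shared memory, a Tick or a Peek. Writes take effect after all reads of the step, and no cell is written twice in one step. Until Section 7, the width is always $S$.

The server *consumes* elements in order. A block is *exhausted* if all elements below it have been consumed. The server cell $\mathit{front}[v]$ stores the number of exhausted blocks of $v$.

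The routine **Fetch**$(\tau,a)$ takes a value $\tau$ returned by an earlier Tick and an integer $0\le a\le3W$. Call a block *live* if it is not exhausted and has arrival time at most $\tau$. Let $M=3W+1$. For $j=0,\ldots,k$, Fetch computes the list $A_j$ of the first $M$ live blocks at depth $j$, or all of them if there are fewer. The *window* of node $u$ is the range of indices $\mathit{front}[u]+1,\ldots,\mathit{front}[u]+M$.

1. $A_0$ consists of the blocks in the root's window for which Peek returns at most $\tau$.
2. To compute $A_{j+1}$, consider each block $(v,i)$ of $A_j$ and each child $u$ of $v$. Two binary searches using Peek find the range of subblocks of $(v,i)$ within $u$'s window. Concatenate these ranges in order and keep the first $M$ blocks. Each entry remembers the position of its superblock in $A_j$.
3. Let $b=\min(a,|A_k|)$. Consume and return the first $b$ elements of $A_k$. Report *drained* if $b=|A_k|$.
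4. If drained, flag all blocks in the lists. Otherwise, flag the blocks of each $A_j$ that precede the ancestor of the $(b+1)$th entry of $A_k$. Then, for each newly flagged $(v,i)$ such that $(v,i+1)$ is not flagged, set $\mathit{front}[v]:=i$.

A dequeue is represented by a *request* $r$. It has fixed fields *owner* and *start*, and a server cell *resp* that is initially blank. Requests are posted in the shared arrays $\mathit{announce}[0..p-1]$ and $\mathit{slot}[1..2S]$. There is also a server cell *empty*, initially 0. We say $r$ is *answered* if $r.\mathit{resp}$ is not blank or $r.\mathit{start}\le\mathit{empty}$.

The *group* of cycle $z$ is the set of at most $S$ processes whose identifiers are congruent to $z$ modulo $S$. Cycle $z$ does the following, in order.

- **(C1)** Read the group's announcements and all slots. Discard null entries, answered requests, and slot entries whose owners are in the group. Compact the remaining *candidates* into a list $r_1,\ldots,r_a$, where $a\le3S$.
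- **(C2)** Set $\tau:=$ Tick() and run Fetch$(\tau,a)$.
- **(C3)** Write the $b$ elements returned into $r_1.\mathit{resp},\ldots,r_b.\mathit{resp}$.
- **(C4)** If Fetch reported drained, set $\mathit{empty}:=\tau$.

### 4.4 Simulating the Server

A server cell is represented by a pointer to a record $\langle\text{version},\text{value}\rangle$. A null pointer represents version 0 and the initial value. Server step $s\ge1$ is simulated by two consecutive *layers*, each with one *task* per processor.

- The *compute* task of processor $i$ runs that processor's code without performing its writes. It then tries to CAS $\mathit{out}[s][i]$ from null to a record listing those writes. After each read of a server cell, it checks $\mathit{out}[s][i]$ and stops if that entry is no longer null.
- The *commit* task handles each write listed in $\mathit{out}[s][i]$. It reads the cell and, if the version is less than $s$, tries once to CAS in a new record with version $s$ and the listed value.

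Each task takes $O(1)$ steps and may be performed by many processes.

Each layer has its own binary *progress tree*, with one leaf per task. A node points to a *view*, a record representing a set of finished tasks below it. A view stores the size of this set and pointers to views of the two children. Null represents the empty set. To *refresh* a node, a process reads its pointer, reads its children's pointers, and tries to CAS in a new view combining them. To *mark* a task, it sets the task's leaf to a view of size 1 and refreshes each ancestor twice, from the bottom up. Marking takes $O(\log p)$ steps. So does finding the $i$th task missing from a view.

A layer of width $W$ is divided into *stages* with bounds $U=W,W/2,\ldots,1$. The shared variable *stage* points to a record $\langle\ell,W,U,V\rangle$. Here, $\ell$ is the layer and $V$ is a view of its root that misses at most $U$ tasks. The initial record is $\langle1,W,W,\text{null}\rangle$, where $W$ is the initial width.

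Processes choose among the missing tasks using a fixed table. Let $P$ be the largest power of two that is at most $p$, let $d=\lceil\log(8p^2)\rceil$, and write $[n]=\{0,\ldots,n-1\}$.

**Lemma 6.** *There is a function $h:[p]\times[P]\times[d]\to[P]$ with the following property. For every power of two $U\le P$ and every set $X$ of $U$ pairs from $[p]\times[P]$, the set $\{h(x,t,j)\bmod U:(x,t)\in X,\ j\in[d]\}$ has more than $U/2$ members.*

*Proof.* Choose the entries independently and uniformly. For each $U$, there are at most $p^{2U}$ sets $X$ and at most $2^U$ sets $Y\subseteq[U]$ with $|Y|\le U/2$. All $dU$ values for $X$ fall in $Y$ with probability at most $2^{-dU}$. The total failure probability is at most $\sum_{U\ge1}(2p^2\,2^{-d})^U\le\sum_{U\ge1}4^{-U}<1$. ∎

```
Attempt()
11  g := stage;  let ⟨ℓ, W, U, V⟩ be the contents of g
12  t := number of earlier attempts by this process on g
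13  for j := 0..d-1
14      y := h(id, t, j) mod U
15      if V misses more than y tasks then
16          perform the (y+1)th task missing from V, and mark it
17  V' := the view at the root of layer ℓ's progress tree
18  if V' misses at most U/2 tasks then CAS(stage, g, next)
```

The count in line 12 is kept locally and persists across operations. If $U>1$, *next* is a new record $\langle\ell,W,U/2,V'\rangle$. Otherwise, it is $\langle\ell+1,W',W',\text{null}\rangle$. After a compute layer $W'=W$, and after a commit layer $W'$ is read from the server's width cell. An attempt is *successful* if the test in line 18 is true, whether or not its CAS succeeds.

### 4.5 Dequeues

Let $\Lambda$ be an upper bound on the number of stages in a cycle, and let $H=(S+1)\Lambda$. Section 6 shows that we can take $\Lambda=O(kf\log^2p)$. The routine Answered$(r)$ reads *empty* and $r.\mathit{resp}$ and evaluates the definition of answered.

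```
Dequeue()
19  r := new request with owner := id, start := clock
20  announce[id] := r
21  repeat 2H times: Attempt()
22  TakeSlot(r)
23  while not Answered(r): Attempt()
24  if r.resp is blank then return null else return r.resp

TakeSlot(r)
25  for i := 1..2S, twice for each i
26      r' := slot[i]
27      if Answered(r) then return
28      if (r' = null or Answered(r')) and CAS(slot[i], r', r) then return
```

## 5 Proof of Correctness

We first establish properties of the ordering tree. We then verify the simulation and Fetch, and finally prove linearizability.

Fix a finite execution. An Enqueue always finishes in $O(k)$ steps, so we may extend the execution until all Enqueues have finished. Every created block then has a stamp. Subblocks, arrival times and the order of blocks refer to these final stamps.

### 5.1 Basic Properties

The lemmas in this subsection allow any process to call Tick or Peek at any time.

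**Lemma 7.**

1. *A block's stamp is read from the clock after the block is created. When Stamp or Tick returns $t$, the clock exceeds $t$.*
2. *The stamps in each node are strictly increasing.*
3. *Each iteration of lines 8–10 increases $t$ and leaves it equal to the stamp of a block of $v$.*
4. *Suppose Peek$(v,i)$, with $i\ge1$, is invoked after a Tick has returned $\tau$. If $(v,i)$ is a block with stamp at most $\tau$, Peek returns that stamp. Otherwise, it returns a value greater than $\tau$.*

*Proof.* Every call to Stamp satisfies its precondition, so line 2 reads the clock after the block is created. The clock is at least $t$ before the last CAS of Stamp or Tick, so it exceeds $t$ afterwards. This proves (1).

For $i\ge1$, the process that creates $(v,i+1)$ has already completed Stamp$(v,i)$. Also, every block's stamp is at least 1. So (2) follows from (1).

Claim (3) is immediate if $s>t$ at line 8. Otherwise, $(v,i+1)$ is created after line 8 reads $v.\mathit{len}$. The clock already exceeds $t$ at that read, so the new block's stamp exceeds $t$.

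By (1), a block created after the Tick returns has a stamp greater than $\tau$. So all blocks with stamps at most $\tau$ exist when Peek is invoked, which gives (4). ∎

**Lemma 8.** *Every block outside the root has exactly one superblock, and every internal block has at least one subblock. The blocks of any one node are ordered by index.*

*Proof.* The creator of a non-root block proceeds to the parent node with $t$ equal to that block's stamp. By Lemma 7(3), the parent has a block with a larger stamp. By Lemma 7(2), exactly one of the parent's intervals contains $t$.

The creator of an internal block $(v,i+1)$ holds the stamp $t$ of a block in a child of $v$. The test in line 9 and Lemma 7(3) give $v.\mathit{stamp}[i]\le t<v.\mathit{stamp}[i+1]$, so that block is a subblock.

Finally, if $i<i'$, the superblock of $(v,i)$ has an index no larger than the superblock of $(v,i')$. The last claim follows by induction on depth. ∎

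**Lemma 9.** *If an Enqueue's element has arrival time $a$, then tick $a$ occurs during the Enqueue.*

*Proof.* The leaf block's stamp is less than $a$ and is read from the clock after the Enqueue begins. So tick $a$ occurs after the Enqueue begins.

We claim that, at each level, the Enqueue's value of $t$ is at least the stamp of its element's ancestor at that level. This holds at the leaf. The next ancestor is the first block of the parent node whose stamp exceeds the current ancestor's stamp, so Lemma 7(3) preserves the claim. Thus $t\ge a$ at the root. By Lemma 7(1), the clock exceeds $a$ when the Enqueue returns. ∎

### 5.2 Correctness of the Simulation

**Lemma 10.** *The server cells evolve as in a run of the server, with the writes of each step taking effect during its commit layer. Each external result used by the server comes from a call that lies within that step's compute layer. Any additional external calls have valid arguments.*

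*Proof.* We first apply the usual double-refresh argument to the progress tree. A successful refresh reads the children after the view it replaces was installed. By induction on height, the set represented at each node only grows. If two consecutive refreshes by a process both fail, then the view read by the second was installed after the first began. The refresh that replaced this view therefore read the children after the first began. It follows that a task belongs to the root's view once some process finishes marking it.

Tasks of a layer are started only after the layer begins. The layer ends only when the test in line 18 holds for $U=1$, so every task has been performed by then.

Now use induction on the server step $s$. Versions only increase. When step $s$ begins, any cell written in step $s'<s$ has version at least $s'$. A delayed commit CAS of step $s'$ expects a smaller version, so it fails. Hence server cells do not change during the compute layer of step $s$.

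If a compute task finds $\mathit{out}[s][i]$ null after a read, the layer has not ended, so the value read is correct. Tasks therefore act only on correct values. The task that sets $\mathit{out}[s][i]$ makes all its external calls within the layer.

During the commit layer, a cell can be changed only by a commit task of step $s$, and all such tasks store the same value in it. So every listed write has taken effect, exactly once, when the layer ends. Finally, a CAS that starts the next step uses a width read after these writes and before any later ones. ∎

### 5.3 Correctness of Fetch

**Lemma 11.** *Fetch$(\tau,a)$ consumes the first $a$ unconsumed elements with arrival time at most $\tau$, or all of them if there are fewer. It reports drained exactly when none remain, and it keeps the front values correct.*

*Proof.* Inductively, the consumed elements form a prefix of the order. Every block has an element below it, by Lemma 8. So the exhausted blocks form a prefix at each depth and in each node. Arrival times are non-decreasing in the order. Live blocks have stamps at most $\tau$, so all comparisons that Fetch makes using Peek are accurate, by Lemma 7(4).

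The list $A_0$ is clearly correct. Suppose $A_j$ is correct, and let $X$ be one of the first $M$ live blocks at depth $j+1$. Its superblock is live, and every earlier live block at depth $j$ has a live subblock preceding $X$. So the superblock is in $A_j$. Moreover, all unexhausted blocks before $X$ in its own node are live and precede it, so $X$ lies in that node's window.

Thus the concatenation in step 2 contains the first $M$ live blocks at depth $j+1$. It is in order and contains only live blocks, so $A_{j+1}$ is correct.

Since $a<M$, we have $b=|A_k|$ exactly when all live elements are consumed. In that case, every live block is an ancestor of an entry of $A_k$ (or is such an entry), appears in a list, and becomes exhausted. Otherwise, a live block becomes exhausted exactly when it precedes the ancestor, at its depth, of the first remaining element. In both cases, step 4 flags precisely the newly exhausted blocks and updates *front* correctly. ∎

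### 5.4 Linearizability

The values $\tau$ of successive cycles increase, so an answered request stays answered. Hence, if Answered$(r)$ returns true, $r$ is answered when it returns. If it returns false, $r$ was unanswered when it was invoked. A request enters at most one slot, at most once, so the candidates of a cycle are distinct.

**Theorem 12.** *The implementation is a linearizable queue.*

*Proof.* At each tick $\tau$, linearize the following operations in order.

1. The Enqueues with arrival time $\tau$, in the order of their blocks.
2. If a cycle obtained $\tau$ in (C2) and completed its Fetch, the Dequeues of $r_1,\ldots,r_b$.
3. If that cycle set *empty* to $\tau$, all Dequeues with $\mathit{start}\le\tau$ that have not yet been linearized. These return null.

A Dequeue linearized for one cycle is answered before the next cycle begins, so it is never a candidate again. Thus no operation is linearized twice. A Dequeue terminates only after it is answered, so every terminating Dequeue is linearized. Since (C3) precedes (C4), line 24 returns the assigned element in case 2 and null in case 3.

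Enqueues are linearized within their intervals, by Lemma 9. A candidate's request is read before the cycle's Tick reads the clock, so it has $\mathit{start}\le\tau$. Hence every Dequeue in case 2 or 3 began before tick $\tau$. It is answered only after that tick.

Finally, use induction on the ticks. After case 1 at tick $\tau$, the sequential queue contains exactly the elements with arrival time at most $\tau$ that earlier cycles did not consume, in order. By Lemma 11, the Dequeues in case 2 receive the first $b$ of these, and the queue is empty whenever case 3 applies. ∎

## 6 Analysis

We first bound the length of a cycle. At each level, Fetch performs $O(Mf)$ binary searches on windows of size $M=O(W)$. These take $O(f\log p)$ server steps. It then computes prefix sums of the lengths of the ranges in $O(f+\log p)$ steps, and finds each entry of the next list by a binary search on those sums. Steps 3 and 4 take $O(k)$ server steps. So Fetch takes $O(kf\log p)$ server steps.

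The rest of a cycle takes $O(\log p)$ server steps, again using prefix sums. A server step has $O(\log p)$ stages, so we can take $\Lambda=O(kf\log^2p)$. An Attempt performs and marks at most $d$ tasks, so it takes $O(\log^2p)$ steps.

**Lemma 13.** *Each process makes at most one successful attempt on a stage. All processes together make fewer than $U$ unsuccessful attempts on a stage with bound $U$.*

*Proof.* After a successful attempt on $g$, the variable *stage* never points to $g$ again. This proves the first claim.

Suppose there are $U$ unsuccessful attempts on $g$, and consider the first $U$ to execute line 17. They use distinct pairs $(\mathit{id},t)$, all with $t<U$. By Lemma 6, their values $y$ cover more than half of $[U]$. The view $V$ misses at most $U$ tasks, and those at covered positions have all been marked when the last of these attempts executes line 17. That attempt sees fewer than $U/2$ missing tasks, so it is successful, a contradiction. ∎

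In particular, $t<U\le P$ in every attempt, so line 14 stays within the table. Number the stages consecutively.

**Lemma 14.** *A request announced during stage $g$ is answered before stage $g+H$ begins. A request placed in a slot during cycle $z$ is answered by the end of cycle $z+1$.*

*Proof.* Every candidate is answered by the end of its cycle: either it receives an element, or Fetch reports drained and (C4) answers it. An unanswered request remains in *announce*, and it also remains in its slot if it has one. So an unanswered request in a slot is a candidate in the next cycle. An announced request that stays unanswered is a candidate in one of the next $S$ cycles. Those cycles and the current one have at most $(S+1)\Lambda=H$ stages. ∎

The next lemma shows that there are enough slots. Each competitor for a slot has made many unsuccessful attempts recently, and Lemma 13 limits the supply of such attempts.

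**Lemma 15.** *When TakeSlot$(r)$ returns, $r$ is answered or has been placed in a slot.*

*Proof.* Suppose not, and let $I$ be the interval of this call. Let $g$ be the stage during which $r$ was announced. By Lemma 14, the current stage is in $[g,g+H)$ throughout $I$.

We claim that, for each $i$, some request $r_i$ that occupies slot $i$ at some time has this property: at some moment in $I$, it is unanswered and its owner has completed line 21. If either try on slot $i$ finds Answered$(r')$ false, take $r_i=r'$.

Otherwise, both tries perform a CAS that fails. A slot never holds the same value twice, so the value read by the second try was installed during $I$. Let $r_i$ be the request that replaced this value, which also happened during $I$. Its owner read the value at line 26, and found Answered$(r_i)$ false at line 27 before doing its CAS. This proves the claim.

The $2S$ requests $r_i$ are distinct. Let $g_i$ be the stage during which $r_i$ was announced. At the moment given by the claim, the current stage is in both $[g_i,g_i+H)$ and $[g,g+H)$. The $2H$ attempts that $r_i$'s owner made at line 21 were therefore on at most $H$ different stages, all strictly between $g-H$ and $g+H$. By Lemma 13, at least $H$ of these attempts were unsuccessful.

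This gives at least $2SH$ unsuccessful attempts on fewer than $2H$ stages. Each stage has fewer than $S$ such attempts, by Lemma 13, a contradiction. ∎

**Theorem 16.** *For each integer $1\le k\le\log p$, there is a deterministic linearizable wait-free queue, using single-word CAS and unbounded memory, in which each Enqueue takes $O(k)$ steps and each Dequeue takes $O(k\,p^{1/2+1/k}\log^4p)$ steps.*

*Proof.* An Enqueue takes $O(1)$ steps per level. A Dequeue makes $2H=O(S\Lambda)$ attempts at line 21 and takes $O(S)$ steps in TakeSlot. By Lemmas 14 and 15, its request is then answered within $2\Lambda$ stages. By Lemma 13, it makes at most $S$ attempts on each of them, and it makes at most one further attempt. The total number of steps is $O(S\Lambda\log^2p)=O(kf\sqrt p\log^4p)$. ∎

Combining Theorems 5 and 16 gives the threshold.

**Corollary 17.** *The following hold for the worst-case step complexity of deterministic linearizable queues that use reads, writes, CAS and unbounded memory.*

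1. *For fixed $\delta<1/2$, if dequeues take $O(p^\delta)$ steps, then enqueues take $\Omega(\log p)$ steps.*
2. *For fixed $\delta>1/2$, there is a queue with $O(p^\delta)$-step dequeues and $O(1)$-step enqueues.*
3. *If enqueues are allowed $E(p)$ steps, where $E(p)$ is both $\omega(1)$ and $o(\log p)$, then the best possible bound for dequeues is $p^{1/2\pm o(1)}$.*

*Proof.* Theorem 5 gives (1) and the lower bound in (3). For (2), use Theorem 16 with a constant $k>1/(\delta-1/2)$. For the upper bound in (3), take $k$ to be a small enough constant fraction of $E(p)$. ∎

For $0<\delta<1/2$, the queue of [20] matches part (1) as long as $\log q=O(p^\delta)$. This includes all the executions used to prove Theorem 5.

## 7 Reducing the Amortized Cost

The proof of Theorem 5 needs every dequeue by the observer to be short. We now show that an amortized bound would not suffice. The idea is to let the server's width follow the number of waiting dequeues.

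We remove *announce*, *slot* and *empty*, and add a second ordering tree for requests. Both trees use the same clock. A Dequeue adds its request to the second tree using lines 5–10. It then calls Attempt for as long as its *resp* field is blank, and returns the response written there.

A cycle begins at width 1 by setting $\tau:=$ Tick(). Then, for widths $W=1,2,4,\ldots$, the server does the following.

1. Run Fetch$(\tau,W)$ on the request tree, obtaining $a\le W$ requests.
2. Run Fetch$(\tau,a)$ on the element tree, obtaining $b\le a$ elements.
3. Give these elements to the first $b$ requests. Give the others the response null, which is distinct from blank.
4. End the cycle if the first Fetch reported drained.

**Theorem 18.** *For each integer $1\le k\le\log p$, there is a deterministic linearizable wait-free queue, using single-word CAS and unbounded memory, in which each Enqueue takes $O(k)$ steps and the Dequeues of every finite execution take $O(k\,p^{1/k}\log^5p)$ steps on average.*

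*Proof.* Extend the execution so that all insertions into both trees are complete. Lemmas 7–11 and 13 apply as before.

For a cycle with time $\tau$, let $R$ be the number of requests with arrival time at most $\tau$ that earlier cycles did not consume. By Lemma 9, their Dequeues are all pending at tick $\tau$, so $R\le p$. The cycle reaches a width $W>1$ only if $1+2+\cdots+W/2<R$. So all its widths are at most $\max(1,R)$, and it has $O(kf\log^3p)$ stages.

Linearize Enqueues as in Theorem 12. Linearize the Dequeues served by a cycle at its tick $\tau$, after the Enqueues at that tick and in the order they are served. That tick lies in their intervals, and their responses are correct by Lemma 11.

A request whose insertion finishes during cycle $z$ is answered by the end of cycle $z+1$, by Lemma 9. So its Dequeue makes attempts on the stages of two cycles, plus at most one further attempt. By Lemma 13, it is wait-free and makes $O(kf\log^3p)$ successful attempts.

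By the same lemma, a layer of width $W$ has fewer than $2W$ unsuccessful attempts. Summing over the widths, a cycle has $O((R+1)kf\log p)$ of them. Each request contributes to $R$ for only one cycle, and each Dequeue makes attempts in at most three cycles. So there are $O(kf\log p)$ unsuccessful attempts per Dequeue on average. Each attempt takes $O(\log^2p)$ steps, which gives the bound. ∎

## 8 Future Directions

Our results do not settle what happens at the threshold itself. In particular, we do not know whether constant-time enqueues are compatible with $O(\sqrt p)$-step dequeues. Our implementations are meant to locate the threshold and are far from practical. It would be useful to bound their space and to replace the table of Lemma 6 by a simple explicit function.

The lower bound uses FIFO order in Lemma 4. It does not apply to stacks or bags, where the observer may return a recent element, so their trade-offs remain open. It would also be interesting to know whether the threshold persists for the expected step complexity of randomized queues.
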